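# The learning coefficient of reduced rank regression by Gaussian elimination

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Bayesian generalization error of reduced rank regression is governed by the largest pole of a zeta function and by the order of that pole. Aoyagi and Watanabe found both by recursive blowing up, and recent proofs use the joint density of singular values. We give a proof by Gaussian elimination, in which one change of variables splits the problem into elementary one-variable integrals. It covers all layer sizes and all true ranks. The prior is smooth, compactly supported, and positive at a true parameter that satisfies an explicit rank condition, for example one whose two factors both have the true rank. This condition is missing from the original statement. We show that wherever it fails, the formula is false for priors concentrated near that parameter.

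## 1 Introduction

Reduced rank regression fits a linear map from $\mathbb R^M$ to $\mathbb R^N$ by a product $BA$ passing through $\mathbb R^H$. It is thus a three-layer network with $H$ linear hidden units. Many pairs $(A,B)$ have the same product, so the Fisher information is degenerate and the asymptotic theory of regular models does not apply.

Watanabe's theory [9, 10] takes its place. Let $p(x,y|w)$ be a model with prior density $\psi(w)$, and let $(X_i,Y_i)$ be independent samples from $p(x,y|w_0)$. The average stochastic complexity is
$$F(n)=-\mathbb E\log\int\prod_{i=1}^n\frac{p(X_i,Y_i|w)}{p(X_i,Y_i|w_0)}\,\psi(w)\,dw,$$
and the generalization error is $G(n)=F(n+1)-F(n)$. Write $K(w)$ for the Kullback distance from $p(\cdot|w_0)$ to $p(\cdot|w)$, and define the zeta function
$$J(z)=\int K(w)^z\psi(w)\,dw .$$
If $-\lambda$ is its largest pole and $m$ is the order of that pole, the general theory gives
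$$F(n)=\lambda\log n-(m-1)\log\log n+O(1),\tag{1}$$
and, when $G(n)$ has an asymptotic expansion,
$$G(n)\simeq\frac{\lambda}{n}-\frac{m-1}{n\log n}.\tag{2}$$
For a given model, the task is therefore to find $\lambda$ and $m$.

Aoyagi and Watanabe [1] did this for reduced rank regression by a block reduction followed by recursive blowing up. Aoyagi [2] extended the result to deep linear networks, and Pepin Lehalleur and Rimányi [6] identified $2\lambda$ with a codimension by comparison with her formula.

The closest earlier work is that of Treisman [8]. He gives one proof by counting arcs, and another by estimating a real volume. The latter passes through a local normal form, the joint density of singular values, bounds for a Vandermonde product on an ordered cone, and a Laplace estimate for piecewise linear convex functions. He then compares the coefficients at the different true parameters. He also reports a similar, independent candidate solution of problem O70 of the MAIS list. Tian [7] treats true rank zero with a Gaussian prior at any depth, using the Bartlett decomposition and a comparison with complex random matrices. For two factors he also obtains the leading constant from the Wishart density.

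In this paper we use the pivots of $A$ in place of its singular values. Their Jacobian is a monomial, and they can be integrated independently of one another. Under the assumptions of Section 3, which include the rank condition (R), this gives
$$2\lambda=r(M+N-r)+\sum_{j=r+1}^{\min(M,H)}\min\{N-r,\ M+H+1-2j\},$$
where $r$ is the true rank. The pole is double exactly when one of the minima is a tie. Apart from calculus and linear algebra, the computation of $\lambda$ and $m$ uses only the fact that $J$ is meromorphic, which is needed to speak of poles at all.

## 2 Volumes and Gaussian elimination

This section recalls two standard tools, with proofs. The first is the relation between poles and volumes (see [10]). The second is the triangular decomposition of a matrix, with its Jacobian (see [5]) and its construction by pivoting (see [11]).

We write $\|\cdot\|$ for the Euclidean norm of a vector or matrix, and $|\cdot|$ for the largest absolute value of its entries. The notation $f\asymp g$ means that each of $f,g$ is at most a constant times the other. For functions of $\varepsilon$, it refers to all sufficiently small $\varepsilon>0$.

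**Theorem** [Atiyah [3]]. *Let $K\ge0$ be a nonzero polynomial and $\psi$ a $C^\infty$ function with compact support. Then $J(z)$, defined for $\operatorname{Re}z>0$, extends to a meromorphic function on $\mathbb C$ whose poles are negative rational numbers.*

**Lemma 1.** *In this setting let $\psi\geq 0$, and put $v(\varepsilon)=\int_{K\le\varepsilon^2}\psi\,dw$. Suppose that*
$$v(\varepsilon)\asymp\varepsilon^{2\lambda}(\log 1/\varepsilon)^{m-1}\tag{3}$$
*for some $\lambda>0$ and some integer $m\ge1$. Then the largest pole of $J$ is $-\lambda$, and its order is $m$.*

*Proof.* For $t>0$, Fubini's theorem gives
$$\int K^{-t}\psi\,dw=2t\int_0^\infty\varepsilon^{-2t-1}v(\varepsilon)\,d\varepsilon.\tag{4}$$
The function $v$ is bounded, and $\int_0^1\varepsilon^{a-1}(\log1/\varepsilon)^{m-1}d\varepsilon=(m-1)!\,a^{-m}$ for $a>0$. So (4) is finite for $t<\lambda$ and is $\asymp(\lambda-t)^{-m}$ as $t\uparrow\lambda$. Hence $J$ is holomorphic for $\operatorname{Re}z>-\lambda$ and has a pole of order $m$ at $-\lambda$. Q.E.D.

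Fix $M,H\ge1$, and put
$$k=\min(M,H),\qquad e_j=M+H+1-2j\quad(1\le j\le k).$$
Thus $e_1>\dots>e_k\ge1$. We use matrices of the following shapes, and take their free entries as coordinates.

- $L$ is $H\times H$ and lower triangular with unit diagonal. Outside its first $k$ columns it agrees with the identity.
- $D$ is $H\times M$, with diagonal entries $\delta_1,\dots,\delta_k$ and zeros elsewhere.
- $U$ and $V$ are $M\times M$ and upper triangular with unit diagonal. Outside their first $k$ rows they agree with the identity.

**Lemma 2.** *The map $(L,D,V)\mapsto A=LDV^{-1}$ is polynomial and is injective where $\delta_1\cdots\delta_k\ne0$. Its Jacobian has absolute value $\prod_j|\delta_j|^{e_j-1}$.*

*Proof.* The matrix $U=V^{-1}$ has the same shape as $V$, and $u_{ij}$ equals $-v_{ij}$ plus a polynomial in entries nearer the diagonal. So $V\mapsto U$ is a polynomial bijection with Jacobian $\pm1$. Next,
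$$a_{ij}=\sum_{p\le\min(i,j)}l_{ip}\delta_pu_{pj}.$$
The last term is $\delta_j$ if $i=j$, is $l_{ij}\delta_j$ if $i>j$, and is $\delta_iu_{ij}$ if $i<j$. Order the positions $(i,j)$ by $\min(i,j)$, with the diagonal position first in each group. The system is then triangular, so it determines $L,D,U$ when no $\delta_j$ vanishes. On the diagonal of its Jacobian matrix, $\delta_j$ occurs $(H-j)+(M-j)=e_j-1$ times, and the other entries are $1$. Q.E.D.

Gaussian elimination produces such a decomposition as follows. Start with $S_1=A$. At step $p=1,\dots,k$, the first $p-1$ rows and columns of $S_p$ vanish. Choose a nonzero entry $\delta_p$ of $S_p$, the *pivot*, and move it to position $(p,p)$ by exchanging rows and columns. Make the same exchanges in $A$ and in the vectors already constructed. Let $l_p$ and $u_p$ be the $p$-th column and the $p$-th row of $S_p$, each divided by $\delta_p$, and set
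$$S_{p+1}=S_p-\delta_p\,l_pu_p .$$
This subtracts a multiple of the $p$-th column from every column. By induction:

> (E) Every column of $A-S_p$ is a linear combination of the first $p-1$ columns of $A$.

In particular, $S_p\ne0$ for $p\le\operatorname{rank}A$. If $\operatorname{rank}A=k$, the process ends with $S_{k+1}=0$. The original matrix then satisfies $PAQ=\sum_p\delta_pl_pu_p=LDU$, where $P$ and $Q$ are permutation matrices.

## 3 Application to reduced rank regression models

The parameter is $w=(A,B)$, where $A$ is $H\times M$ and $B$ is $N\times H$, with $M,N,H\geq1$. The input $x$ has a positive definite second moment matrix $\Sigma$, and the output is $BAx$ plus standard Gaussian noise. Let $(A_0,B_0)$ be a true parameter, and let $r=\operatorname{rank}B_0A_0$. Then
$$K(w)=\tfrac12\,\mathbb E\|(BA-B_0A_0)x\|^2=\tfrac12\|(BA-B_0A_0)\Sigma^{1/2}\|^2,\tag{5}$$
which is a positive definite quadratic form in the matrix $BA-B_0A_0$.

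The prior $\psi$ is a $C^\infty$ probability density with compact support $W$, and $\psi(A_0,B_0)>0$. We consider the condition
$$\operatorname{rank}A_0\le\max\Big\{r,\frac{M+H-N+r}2\Big\},\qquad \operatorname{rank}B_0\le\max\Big\{r,\frac{N+H-M+r}2\Big\}.\tag{R}$$
It holds whenever $A_0$ and $B_0$ both have rank $r$. Since $K$ depends on the true parameter only through $B_0A_0$, any factorization of that matrix at which $\psi$ is positive may serve as $(A_0,B_0)$.

**Main Theorem.** *In this setting, assume* (R). *Then the largest pole $-\lambda$ of $J(z)$ is given by*
$$2\lambda=\min_{s=0,\dots,k-r}\big\{r(M+N-r)+s(N-r)+(M-r-s)(H-r-s)\big\}.\tag{6}$$
*The constant $\lambda$ and the order $m$, which enter* (1) *and* (2), *take the following values.*

1. *Suppose $N+r\le M+H$, $M+r\le N+H$ and $H+r\le M+N$. Put*
$$\Delta=2(H+r)(M+N)+2MN-(H+r)^2-M^2-N^2 .$$
   *(a) If $M+H+N+r$ is even, then $\lambda=\Delta/8$ and $m=1$.*

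   *(b) If $M+H+N+r$ is odd, then $\lambda=(\Delta+1)/8$ and $m=2$.*
2. *If $M+H<N+r$, then $\lambda=(HM-Hr+Nr)/2$ and $m=1$.*
3. *If $N+H<M+r$, then $\lambda=(HN-Hr+Mr)/2$ and $m=1$.*
4. *If $M+N<H+r$, then $\lambda=MN/2$ and $m=1$.*

Condition (R) is not stated in [1], but it cannot be omitted. Take $M=N=H=2$, $A_0=I$, $B_0=0$, and let $W$ be small. Then $K\asymp\|B\|^2$ on $W$, so $\lambda=2$, whereas the formula gives $3/2$. Section 4 shows that (R) describes exactly the true parameters for which the statement of [1] holds for every admissible prior. The range of $s$ in (6) is the one obtained in the proof in [1]; the bound $\min\{M+r,H+r\}$ in the statement there is a misprint.

The proof uses three lemmas. They provide a chart, show that it covers everything needed, and evaluate one integral. Let $E$ be the $N\times M$ matrix with ones in the first $r$ diagonal places and zeros elsewhere.

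To define the chart, let $\tilde B=(b_{ij})$ be an $N\times H$ matrix, and put
$$A=LDV^{-1},\qquad B=\tilde BL^{-1}.$$
Then
$$(BA-E)V=\tilde BD-EV.\tag{7}$$
The entries $c_{ij}$ of the right-hand side are of three kinds:
$$c_{ij}=\begin{cases}\delta_jb_{ij}-(EV)_{ij}&(j\le r),\\ (\tilde BD)_{ij}-v_{ij}&(i\le r<j),\\ (\tilde BD)_{ij}&(i,j>r).\end{cases}$$
Here $(\tilde BD)_{ij}$ is $\delta_jb_{ij}$ for $j\le k$, and is $0$ for $j>k$. Use the entries of the first kind as coordinates in place of the corresponding $b_{ij}$, and those of the second kind in place of the corresponding $v_{ij}$. Each new coordinate contains exactly one replaced variable, with coefficient $\delta_j$ or $-1$. This substitution is therefore a diffeomorphism where $\delta_1\cdots\delta_r\ne0$, with Jacobian $\pm(\delta_1\cdots\delta_r)^N$.

Collect the new coordinates into $c\in\mathbb R^{r(M+N-r)}$. For $r<j\le k$, put $\mathbf b_j=(b_{ij})_{i>r}\in\mathbb R^{N-r}$. The full list of coordinates is then
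$$\theta=\big(c,\ (\delta_j,\mathbf b_j)_{r<j\le k},\ \eta\big),$$
where $\eta$ consists of all the others, including $\delta_1,\dots,\delta_r$. We have defined a smooth map $\Phi:\theta\mapsto(A,B)$ on $\Theta=\{\theta:\delta_1\cdots\delta_r\neq0\}$.

**Lemma 3.** *The map $\Phi$ is injective outside a null set. On every compact subset of $\Theta$,*
$$\|BA-E\|\asymp\max\big\{|c|,\ |\delta_{r+1}\mathbf b_{r+1}|,\dots,|\delta_k\mathbf b_k|\big\},\qquad|\det\Phi'|\asymp\prod_{j=r+1}^k|\delta_j|^{e_j-1}.$$

*Proof.* The displayed maximum is the largest absolute value of an entry of (7), and $V$ and $V^{-1}$ are bounded on compact sets. This gives the first estimate. For fixed $L$, the map $\tilde B\mapsto\tilde BL^{-1}$ is linear with determinant $1$. The remaining claims now follow from Lemma 2, since $|\delta_1|,\dots,|\delta_r|\asymp1$ on compact subsets of $\Theta$. Q.E.D.

**Lemma 4.** *For each $R>0$ there is a compact set $T\subset\Theta$ with the following property. If*
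$$\|A\|,\|B\|\le R,\qquad\operatorname{rank}A=k,\qquad\|BA-E\|\le\tfrac12,$$
*then $(PAQ,BP^{-1})\in\Phi(T)$ for some permutation matrices $P,Q$ with $EQ=E$.*

*Proof.* Apply Gaussian elimination to $A$. Choose as pivot an entry of largest absolute value in the $p$-th column of $S_p$ if $p\le r$, and in the whole of $S_p$ if $p>r$. Only columns beyond the $r$-th are exchanged, so $EQ=E$. Whenever two rows of $A$ are exchanged, exchange the corresponding columns of $B$. The hypotheses are then preserved.

Let $p\le r$. By (E), the $p$-th column of $S_p$ is $A\xi$ for a vector $\xi$ with $\xi_p=1$ and $\xi_i=0$ for $i>p$. Since $\|E\xi\|=\|\xi\|\ge1$,
$$R\|A\xi\|\ge\|BA\xi\|\ge\|E\xi\|-\tfrac12\|\xi\|\ge\tfrac12 .$$
Hence $|\delta_p|\ge1/(2R\sqrt H)$. For $p>r$, the pivot is nonzero because $\operatorname{rank}A=k$.

At every step $|l_p|\le1$, so $|S_{p+1}|\le2|S_p|$, and therefore $|\delta_p|\le|S_p|\le2^kR$. The row $u_p$ is bounded for $p\le r$ by the lower bound on $|\delta_p|$, and $|u_p|\le1$ for $p>r$ by the choice of pivot. Thus $L$, $D$ and $U$ are bounded independently of $(A,B)$. So are $V=U^{-1}$, $\tilde B=BP^{-1}L$ and $c$. Since $\delta_1,\dots,\delta_r$ are bounded away from zero, $\theta$ lies in a fixed compact subset of $\Theta$. Q.E.D.

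**Lemma 5.** *Let $e\ge1$ and $\nu\ge0$ be integers. Let $\Omega$ be a compact neighborhood of a point $(\delta^0,\mathbf b^0)\in\mathbb R\times\mathbb R^\nu$, where $\delta^0=0$ unless $e>\nu$, and $\mathbf b^0=0$ unless $e<\nu$. Then*
$$\int_{\Omega\cap\{|\delta\mathbf b|\le\varepsilon\}}|\delta|^{e-1}\,d\delta\,d\mathbf b\ \asymp\ \begin{cases}\varepsilon^{\min(e,\nu)}&(e\ne\nu),\\ \varepsilon^{\nu}\log(1/\varepsilon)&(e=\nu).\end{cases}$$
*The upper bound holds for every compact $\Omega$.*

*Proof.* For $\Omega=[-1,1]^{1+\nu}$, the integral is $2^{1+\nu}$ times
$$\int_0^1\delta^{e-1}\min(1,\varepsilon/\delta)^\nu\,d\delta=\frac{\varepsilon^e}{e}+\varepsilon^\nu\int_\varepsilon^1\delta^{e-\nu-1}d\delta,$$
which has the stated order. By scaling, the same is true for every cube centered at the origin. This proves the upper bound, and also the lower bound when $(\delta^0,\mathbf b^0)=0$.

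Let $\kappa>0$ be a small constant. If $\delta^0\ne0$, then $e>\nu$ and $\mathbf b^0=0$, and the set $\{|\delta-\delta^0|\le\kappa,\ |\mathbf b|\le\kappa\varepsilon\}$ contributes $\asymp\varepsilon^\nu$. If $\mathbf b^0\ne0$, then $e<\nu$ and $\delta^0=0$, and the set $\{|\delta|\le\kappa\varepsilon,\ |\mathbf b-\mathbf b^0|\le\kappa\}$ contributes $\asymp\varepsilon^e$. Q.E.D.

**Proof of Main Theorem.**

*Step 1: choice of bases.* Put $\alpha=\operatorname{rank}A_0$ and $\beta=\operatorname{rank}B_0$. The subspaces $\operatorname{im}A_0$ and $\ker B_0$ meet in dimension $\alpha-r$. So $\mathbb R^H$ has a basis $h_1,\dots,h_H$ in which $h_1,\dots,h_\alpha$ span $\operatorname{im}A_0$ and $h_{r+1},\dots,h_{H-\beta+r}$ span $\ker B_0$. In $\mathbb R^M$, take preimages of $h_1,\dots,h_\alpha$ followed by a basis of $\ker A_0$. In $\mathbb R^N$, take a basis beginning with $B_0h_1,\dots,B_0h_r$.

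This is a linear change of the parameter $w$. After it, $A_0$ has ones in its first $\alpha$ diagonal places and zeros elsewhere, and $B_0A_0=E$. By (5), $K\asymp\|BA-E\|^2$. Estimate (3) is unaffected when $\varepsilon$ is multiplied by a constant, so in proving it we may take $K=\|BA-E\|^2$.

We have $(A_0,B_0)=\Phi(\theta_0)$, where $\theta_0$ is given by $L=I$, $V=I$, $D=A_0$ and $\tilde B=B_0$. At this point $c=0$. For $r<j\le k$, the coordinates of $\theta_0$ satisfy the following.

- If $\delta_j\ne0$, then $r<j\le\alpha$, and (R) gives $e_j\ge M+H+1-2\alpha>N-r$.
- If $\mathbf b_j\ne0$, then $j>H-\beta+r$. So $\beta>r$, and (R) gives $e_j\le M-H+2\beta-2r-1<N-r$.

Hence Lemma 5 applies at each pair $(\delta_j,\mathbf b_j)$ of $\theta_0$, with $e=e_j$ and $\nu=N-r$.

*Step 2: the volume.* Define $\lambda$ and $m$ by
$$2\lambda=r(M+N-r)+\sum_{j=r+1}^k\min(N-r,e_j),\qquad m=1+\#\{j:r<j\le k,\ e_j=N-r\}.\tag{8}$$
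Call $T\subset\Theta$ a *box* if it is a compact neighborhood of $\theta_0$ of the form $T_c\times\prod_jT_j\times T_\eta$, with one factor for each group of coordinates in $\theta$. Boxes can be arbitrarily small. Every compact subset of $\Theta$ lies in a box, because the condition defining $\Theta$ involves only $\eta$.

The conditions $|c|\le\varepsilon$ and $|\delta_j\mathbf b_j|\le\varepsilon$ involve disjoint groups of variables. So Lemma 3, Fubini's theorem and Lemma 5 give, for every box $T$,
$$\begin{aligned}\operatorname{vol}\{w\in\Phi(T):K(w)\le\varepsilon^2\}&\asymp\varepsilon^{r(M+N-r)}\prod_{j=r+1}^k\int_{T_j\cap\{|\delta\mathbf b|\le\varepsilon\}}|\delta|^{e_j-1}d\delta\,d\mathbf b\\&\asymp\varepsilon^{2\lambda}(\log1/\varepsilon)^{m-1}.\end{aligned}\tag{9}$$

For a small box, $\psi$ is bounded below by a positive constant on $\Phi(T)$. This gives the lower bound in (3).

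For the upper bound, let $R$ bound $\|A\|$ and $\|B\|$ on $W$, and take a box containing the compact set of Lemma 4. The maps $(A,B)\mapsto(PAQ,BP^{-1})$ in that lemma preserve both volume and $K$, and the set $\{\operatorname{rank}A<k\}$ is null. So for $\varepsilon\le1/2$, $v(\varepsilon)$ is at most $H!\,M!\,\max\psi$ times the volume in (9).

Thus (3) holds. By Lemma 1, (8) gives the largest pole and its order.

*Step 3: the closed forms.* Let $f(s)$ be the expression in braces in (6). Since
$$e_j=(M-j+1)(H-j+1)-(M-j)(H-j),$$
we have $\sum_{j=r+s+1}^ke_j=(M-r-s)(H-r-s)$. So $f(s)$ is the value obtained in (8) by selecting $N-r$ in the first $s$ minima and $e_j$ in the others. The $e_j$ decrease, so one such selection is optimal. This proves (6).

Put $\sigma=(M+H-N-r)/2$. Expansion gives
$$f(s)=HM-Hr+Nr+s^2-2\sigma s=\Delta/4+(s-\sigma)^2 .$$
Case 1 says that $0\le\sigma\le k-r$. The minimum of $f$ is then $\Delta/4$ if $\sigma$ is an integer, which is case (a), and $(\Delta+1)/4$ otherwise, which is case (b).

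Cases 2, 3 and 4 say that $\sigma<0$, $\sigma>H-r$ and $\sigma>M-r$, respectively. Since $2\sigma\le(M-r)+(H-r)$, we have $k=H$ in case 3 and $k=M$ in case 4. The respective minima are therefore
$$f(0)=HM-Hr+Nr,\qquad f(H-r)=HN-Hr+Mr,\qquad f(M-r)=MN .$$

Finally, $e_j=N-r$ means $j-r=\sigma+\frac12$. This has one integer solution with $r<j\le k$ in case 1(b), and none in the other cases. Q.E.D.

## 4 Discussion and Conclusion

We first show that (R) is the weakest condition on the true parameter under which the theorem can hold for all admissible priors. This can also be deduced from Treisman's local formula [8, Theorem A′].

**Proposition.** *Suppose that* (R) *fails and that $W$ lies in a sufficiently small neighborhood of $(A_0,B_0)$. Let $\lambda$ and $m$ be the values listed in Main Theorem. Then $J$ does not have a pole of order $m$ at $-\lambda$.*

*Proof.* We claim that $v(\varepsilon)=o\big(\varepsilon^{2\lambda}(\log1/\varepsilon)^{m-1}\big)$. By (4), this gives $J(-t)=o((\lambda-t)^{-m})$ as $t\uparrow\lambda$, which suffices.

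The map $(A,B)\mapsto(B^{\mathsf T},A^{\mathsf T})$ transposes $BA-B_0A_0$. It exchanges $M$ with $N$ and exchanges the two inequalities of (R), and it leaves the listed values of $\lambda$ and $m$ unchanged. So we may assume that the first inequality fails. For $\alpha=\operatorname{rank}A_0$, this means $\alpha>r$ and $e_\alpha\le N-r$.

Choose bases as in Step 1. Neither this choice nor the upper bound in Step 2 uses (R). If $W$ is small, then on $W$ the distance from $A$ to the matrices of rank less than $\alpha$ is bounded below by a positive constant. By (E), so is $\|S_\alpha\|$, and hence so is the pivot $|\delta_\alpha|=|S_\alpha|$ in Lemma 4.

In the upper bound we may therefore restrict the factor $j=\alpha$ of (9) to a set on which $|\delta|$ is bounded away from zero. That factor becomes $O(\varepsilon^{N-r})$. Since $e_\alpha\le N-r$, this is of strictly smaller order than the bound in Lemma 5, and the claim follows. Q.E.D.

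Formula (8) explains the cases of Main Theorem. Each pivot after the $r$-th contributes one product $\delta_j\mathbf b_j$. This product can be made small through $\mathbf b_j$, at the cost of the exponent $N-r$, or through $\delta_j$, at the cost of $e_j$. The cheaper way prevails, and a tie produces a logarithm. For example, if $M=N=H=6$ and $r=3$, the exponents $5,3,1$ are each compared with $3$. This gives $2\lambda=27+3+3+1$ and $m=2$.

Several ingredients have antecedents. A blowing up in [1] at an entry of $A$, with the substitution that follows it, amounts to one pivot step, and our coordinates $c$ play the role of the blocks $C_1,C_2,C_3$ there. The numbers $e_j$ appear in Docampo's codimension formula for arcs of matrices [4]. They appear again in [8], where $\lambda$ and $m$ are also read from a two-sided volume estimate.

The simplification comes from (7) and Lemma 4. Pivoting is used only to bound the triangular factors. After that, all inequalities among the pivots can be dropped, because a large box and a small box give the same order of volume. This removes the recursion of [1], as well as the singular value density, the ordered cone and the polyhedral estimate of [8]. One chart and its permutations cover almost every point of $W$ with small $K$, so no comparison between different true parameters is needed either. The argument does not give the leading constants of [7] or the results on jet schemes in [8].
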